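# An energy proof of finite-time reaching for adaptive-gain super-twisting UAV control with an exact or fast filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang and Dong state that their adaptive-gain generalized super-twisting controller brings the attitude dynamics of a fixed-wing unmanned aerial vehicle (UAV) to an integral sliding manifold in finite time. This paper proves that result with one Lipschitz Lyapunov function, no matrix inequalities, and no presupposed bounds on the adaptive gains. We use their disturbance assumptions and the parameter relation $k_{20}\ge al$, without which the statement is false. With an exact equivalent-control filter the result is global. With a first-order filter it holds for sufficiently small time constants, the threshold depending on the disturbance bounds and on a compact set of initial data. Sliding is permanent under lower bounds on the adaptation rate and on the initial first gain; the original proof also imposes conditions of these two kinds. The same argument covers the airspeed loop when $k_{2v}\ge l_v$.

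## 1. Introduction

A flight controller has to reject disturbances whose size is not known in advance. Zhang, Zhang and Dong [1] do so with generalized super-twisting laws whose gains are adapted online. Their central result [1, Theorem 1] is that the attitude loop reaches its integral sliding manifold in finite time, and [1, Theorem 2] is the airspeed counterpart. These two results are our subject. The actor–critic analysis [1, Theorem 3] starts from the resulting sliding dynamics and is not treated here.

The usual tool for super-twisting systems is a quadratic form in the nonlinear feedback $\Phi_1(S)$ and the integrator state [2]. It has variants for multivariable systems and state-dependent perturbations [3, 4, 5]. The adaptation law descends from the equivalent-control schemes of [6, 7]. The argument in [1], the only one we know for this loop, combines these tools and meets three difficulties.

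- It differentiates $\Phi_1$, which is not Lipschitz, and then solves a matrix inequality with uncertain entries. It also treats the Jacobian of $\Phi_1$ as a scalar, although the radial and tangential eigenvalues differ.
- It presupposes upper bounds on the adaptive gains, and needs a further Lyapunov function for the adaptation law.
- It takes the accuracy of the filter for granted before sliding has begun.

Our argument is as follows. If the manifold were never reached, both gains would tend to infinity. For all large gains, however, one fixed combination of the mechanical energy and a cross term vanishes in finite time. The paper makes three contributions.

1. Proposition 1 and Theorem 1 give this proof for both loops at once, assuming an exact filter and $k_{20}\ge al$ (respectively $k_{2v}\ge l_v$). Reaching then requires no relation between the parameters and the disturbance bounds. Permanent sliding is proved under the additional condition (P) below.
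2. Theorem 2 justifies the filter idealization. The same conclusions hold on compact sets of initial data for every sufficiently fast first-order filter.
3. An explicit solution shows that, for the attitude loop, neither $k_{20}\ge al$ nor the restriction on the filter can be omitted.

The ingredients have precedents. A power of the energy plus a cross term is a known Lyapunov construction [8, 9], and the function of Laghrouche, Harmouche and Chitour [8] is the closest to ours. Letting a gain grow until a Lyapunov inequality holds is standard; see, for example, [10]. Viewing the equivalent control as the limit of a filter output is due to Utkin [11], and it is used during the reaching phase in [12]. What shortens the proof here is that the disturbance is placed inside the potential energy, and that the weight of the cross term needs no upper bound on either gain.

Section 2 puts both loops in a common form. Section 3 contains the proofs, Section 4 the example, and Section 5 the conclusion.

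## 2. Problem formulation

### 2.1. Control-oriented model

For $S\in\mathbb R^n$, write $s=|S|$ for the Euclidean norm, and put

$$\phi_1=s^{1/2}+s,\qquad \phi_2=\phi_1\phi_1'=\tfrac12+\tfrac32s^{1/2}+s .$$

Let $\sigma=S/s$ when $S\neq0$. At $S=0$, $\sigma$ may take any value in the closed unit ball. The feedback functions of [1] are $\Phi_i=\phi_i\sigma$.

The attitude error rate $z_\Theta\in\mathbb R^3$ obeys

$$\dot z_\Theta=G+R_\Theta I^{-1}(M_s+M_a)-\ddot\Theta_d+\Delta_a+\dot d_u .$$

Here $G$ is known, $\Theta_d$ is the reference, $M_a$ is the nominal control, and $\Delta_a,d_u$ are disturbances. As in [1], the input coefficients of both loops are assumed to remain invertible. The sliding variable and the control law are

$$S=z_\Theta-\int_0^t(R_\Theta I^{-1}M_a-\ddot\Theta_d)\,dt',$$

$$M_s=IR_\Theta^{-1}(-k_1\Phi_1+z_1-G),\qquad \dot z_1=-k_{20}L\Phi_2 .$$

The gains evolve by

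$$\dot k_1=\begin{cases}\kappa_1s+\kappa_0,&S\ne0,\\0,&S=0,\end{cases}\qquad
\dot r=\begin{cases}\bar r\,|e_\Delta|\operatorname{sign}(|e_\Delta|-\bar e),&r>r_m,\\ r_m,&r\le r_m,\end{cases}$$

$$\dot L=-(\lambda_0+r)\operatorname{sign}e_\Delta,\qquad e_\Delta=\frac L2-\frac{|u|}{al}-\varepsilon .$$

The signal $u$, called $\bar u_{eq}$ in [1], is the output of a first-order filter with input $k_{20}L\sigma/2$ and time constant $\tau\ge0$. All other parameters are positive, and $L(0)>0$, $k_1(0)\ge0$, $r(0)\ge0$.

The scalar airspeed loop [1, (43)] is

$$\dot S=-k_{1v}\sqrt{L_v/2}\,\Phi_1+z-\frac{\dot L_v\Phi_1}{2L_v\phi_1'},\qquad \dot z=-k_{2v}L_v\Phi_2+\dot\Delta_V .$$

Its gain $L_v$ is adapted like $L$, with its own parameters and with $k_{2v},l_v$ in place of $k_{20},al$.

With $z=z_1+\dot d_u$ in the attitude loop, both loops take the form

$$\dot S=-k\phi_1\sigma+z+\Delta,\qquad \dot z=-2g\phi_2\sigma+w, \tag{1}$$

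$$\dot g=-\rho\operatorname{sign}(g-\gamma|u|-b),\qquad \tau\dot u=g\sigma-u, \tag{2}$$

under the following identifications.

| | attitude | airspeed |
|---|---|---|
| $g$ | $k_{20}L/2$ | $k_{2v}L_v/2$ |
| $k$ | $k_1$ | $k_{1v}\sqrt{g/k_{2v}}$ |
| $\rho$ | $k_{20}(\lambda_0+r)/2$ | $k_{2v}(\lambda_{v0}+r_v)/2$ |
| $\gamma$ | $k_{20}/(al)$ | $k_{2v}/l_v$ |
| $b$ | $k_{20}\varepsilon$ | $k_{2v}\varepsilon_v$ |
| $w$ | $\ddot d_u$ | $\dot\Delta_V$ |
| $\Delta$ | $\Delta_a$ | $-\dot g\phi_1^2\sigma/(2g\phi_2)$ |

The *exact filter* is the case $\tau=0$, in which $u=g\sigma$.

**Assumption 1.** There are positive constants $\delta_1,\delta_2$ such that $|w|\le\delta_1$ and $w$ is $\delta_2$-Lipschitz. In the attitude loop, $|\Delta_a|\le\delta_a\phi_1$ for some $\delta_a>0$.

This is contained in [1, Assumptions 1–3] and is in force throughout.

### 2.2. Preliminaries

Solutions are locally absolutely continuous on $[0,\infty)$ and satisfy the equations almost everywhere (a.e.). At a discontinuity, any value in the convex hull of the adjacent values is allowed, so Filippov solutions are included.

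Put $\delta_a=0$ for the airspeed loop. Then both loops satisfy

$$|w|\le\delta_1,\quad |\dot w|\le\delta_2,\quad |\dot g|\le\rho,\quad |\Delta|\le\delta_a\phi_1+\frac{\rho\phi_1^2}{2g\phi_2}. \tag{3}$$

Since $g$ increases when $g<b$, we have $g\ge\min\{g(0),b\}>0$. From the law for $r$ we need only that, for some constants $\rho_0,C_0>0$,

$$\rho\ge\rho_0,\qquad |\dot\rho|\le C_0(1+g+|u|). \tag{4}$$

Expanding the definitions gives

$$s\le\phi_1^2,\qquad s\phi_2\le\phi_1^2,\qquad \phi_1\le\phi_2,\qquad 1\le2\phi_2. \tag{5}$$

An absolutely continuous function has zero derivative a.e. on its zero set. Applying this in (1), first to $S$ and then to $z$, gives

$$z=0\ \text{ and }\ g\sigma=w\qquad\text{a.e. on }\{S=0\}. \tag{6}$$

Finally, fix the positive constants

$$\mu=\frac b8,\qquad m=\frac{\mu}{\mu+\delta_1},\qquad
K=\begin{cases}8\delta_a/m&\text{(attitude)},\\ k_{1v}\sqrt{\mu/k_{2v}}&\text{(airspeed)}.\end{cases}$$

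In both loops $mK\ge8\delta_a$. In the airspeed loop, $g\ge\mu$ implies $k\ge K$.

## 3. Main Results

### 3.1. Energy estimate

Let $A=m^{-1}\big(6/\mu+16/(K\sqrt\mu)\big)$, and define

$$H=\tfrac12|z|^2+g\phi_1^2-w\cdot S,\qquad V=AH^{3/2}-S\cdot z .$$

**Proposition 1.** *Suppose that (1), (3) and*

$$g\ge|w|+\mu,\qquad k\ge K \tag{7}$$

*hold on $[t_0,t_1]$.*

*(i) $V$ is nonnegative and vanishes only when $S=z=0$. Moreover, $\dot V\le-2(V/(2A))^{2/3}$ at almost every time at which*

$$2(3\rho+\delta_2)\phi_1\le mkg\phi_2. \tag{8}$$

*(ii) Suppose also that $g,\rho\le R$ on $[t_0,t_1]$. If $(S,z)(t_0)=0$, then $(S,z)=0$ on $[t_0,t_1]$. For each $h>0$ there is $\eta>0$, depending only on $h$, $R$ and the fixed constants, such that $|(S,z)(t_0)|\le\eta$ implies $(S,z)=0$ on $[t_0+h,t_1]$.*

**Proof.** By (5) and (7),

$$\tfrac12|z|^2+\mu\phi_1^2\le H\le\tfrac12|z|^2+2g\phi_1^2. \tag{9}$$

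Hence $|S\cdot z|\le\phi_1^2|z|\le\sqrt2H^{3/2}/\mu$, and so

$$\tfrac12AH^{3/2}\le V\le2AH^{3/2}. \tag{10}$$

The function $V$ is absolutely continuous in time, because $\phi_1^2$ is locally Lipschitz in $S$. By (6), $V=\dot V=0$ a.e. on $\{S=0\}$. So consider a time at which $S\ne0$ and (8) holds.

Put $f=2g\phi_2\sigma-w$, so that $f=\nabla_SH=-\dot z$. Condition (7) gives $|w|\le(1-m)g$, whence $f\cdot\sigma\ge2mg\phi_2$ and $|f|\le4g\phi_2$. The terms $f\cdot z$ cancel in $\dot H$, leaving

$$\begin{aligned}
\dot H&=f\cdot(\Delta-k\phi_1\sigma)+\dot g\phi_1^2-\dot w\cdot S\\
&\le-(2mk-4\delta_a)g\phi_1\phi_2+(3\rho+\delta_2)\phi_1^2\\
&\le-mkg\phi_1\phi_2 .
\end{aligned} \tag{11}$$

Next, (3), (7) and (8) give $|\Delta|\le k\phi_1$. With (5) and (9), this yields

$$\begin{aligned}
\frac d{dt}(S\cdot z)&\ge|z|^2-2k\phi_1|z|-4gs\phi_2\\
&\ge2H-2k\phi_1|z|-8g\phi_1^2\\
&\ge2H-Amkg\phi_1\phi_2\sqrt H .
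\end{aligned} \tag{12}$$

In the last line we used $|z|\le\sqrt{2H}$ and $1\le2g\phi_2/\mu$ for the first negative term, and $\phi_1\le\sqrt{H/\mu}$ and $1\le2k\phi_2/K$ for the second. Together, (11) and (12) give $\dot V\le-2H$. Part (i) now follows from (10).

For (ii), the right side of (8) is at least $mK\mu/2$. By (9) and (10), there is therefore $v_0=v_0(R)>0$ such that (8) holds whenever $V\le v_0$. If $V(t_0)<v_0$, part (i) shows that $V$ never increases, and that $V^{1/3}$ falls at a rate of at least $\frac23(2A)^{-2/3}$ until it is zero. Since $g\le R$, the value $V(t_0)$ tends to zero uniformly with $|(S,z)(t_0)|$. ∎

### 3.2. Finite-time reaching with the exact filter

The following condition is used only for staying on the manifold:

$$\rho(t)\ge\delta_2\ \text{ for }t\ge1,\qquad\text{and, in the attitude loop, }\ k_1(0)\ge K. \tag{P}$$

**Remark 1.** Each of our parameter conditions has a counterpart inside the proof of [1, Theorem 1].

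- That proof uses $2|u|>L$ during reaching. For the exact filter this means $k_{20}>1$. Since $al<1$ in [1], it implies our hypothesis $\gamma\ge1$.
- It requires $\lambda_0+r>2\delta_2/(al)$, which implies the first part of (P) when $\gamma\ge1$. Since $r\ge r_m$ for $t\ge1$, the choice $k_{20}(\lambda_0+r_m)\ge2\delta_2$ also suffices.
- It requires $k_1(0)$ to exceed an unspecified constant $k_m$. The explicit constant $K$ plays that role here.

**Theorem 1.** *Consider either loop under Assumption 1, with $\tau=0$ and $\gamma\ge1$.*

*(i) Every solution reaches $S=z=0$ in finite time, and has $S=z=0$ at arbitrarily large times.*

*(ii) If (P) holds, then $S=z=0$ for all sufficiently large times.*

**Proof.** *Step 1: reaching.* When $S\ne0$ we have $|u|=g$, so $g-\gamma|u|-b<0$. Thus (2) and (4) give

$$\dot g=\rho\ge\rho_0,\qquad \dot\rho\le C_0(1+2g)\qquad\text{a.e. on }\{S\ne0\}. \tag{13}$$

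Suppose that $(S,z)\ne0$ on some half-line. By (6), $S\ne0$ a.e. there. Hence $g\to\infty$, and $k\to\infty$ in either loop. Once $g\ge1$, the ratio $q=\rho/g$ satisfies $\dot q\le3C_0-q^2$, so it is bounded. Since $\phi_1\le\phi_2$, conditions (7) and (8) hold from some time on. Proposition 1(i) then makes $V$ vanish in finite time, a contradiction.

*Step 2: staying.* By (6), $|u|\ge\min\{g,|w|\}$ a.e. Hence $\dot g=\rho$ a.e. where $g-|w|<b$. Because $\rho\ge\rho_0$ and $w$ is bounded, $g-|w|\ge b$ at some time $t\ge1$. Because $\rho\ge\delta_2$, this inequality persists. So (7) holds from then on. Take a later zero of $(S,z)$, which exists by Step 1, and apply Proposition 1(ii) on every compact interval starting there. ∎

**Remark 2.** In the attitude loop, Step 2 needs $k_1\ge K$ only eventually. If $k_1$ never reaches $K$, the set $\{S\ne0\}$ has measure at most $K/\kappa_0$. In the setting of Theorem 1, the rate condition in (P) alone therefore makes the total time off the manifold finite.

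### 3.3. Finite-time reaching with a first-order filter

In [1], a filter with small $\tau$ is treated as exact. The next theorem supplies the justification.

**Theorem 2.** *Consider either loop under Assumption 1, with $\gamma\ge1$. Fix the parameters other than $\tau$, the bounds $\delta_a,\delta_1,\delta_2$, and a compact set of admissible initial values of the states, gains and filter. There exist $T,\tau^*>0$ such that, for $0<\tau\le\tau^*$, every solution starting in this set has the following properties.*

*(i) $S=z=0$ at some time $t\le T$.*

*(ii) If (P) holds, then $S=z=0$ for all $t\ge T$.*

**Proof.** Suppose that one of the two assertions is false. Then there are $\tau_j\to0$ and solutions, indexed by $j$, that violate it with $T=j$.

*Step 1: passage to the limit.* The filter gives $|u_j(t)|\le|u_j(0)|+\max_{[0,t]}g_j$. By (3), (4) and Gronwall's inequality, $g_j,\rho_j,u_j$ are bounded on bounded intervals, uniformly in $j$. Also, $g_j$ is uniformly bounded away from zero. On such intervals,

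$$\dot s_j\le|z_j|+|\Delta_j|,\qquad |\Delta_j|+|\dot z_j|+|\dot k_j|\le C(1+s_j),$$

so $S_j,z_j,k_j$ and their derivatives are uniformly bounded too.

Pass to a subsequence along which $S_j,z_j,k_j,g_j,\rho_j,w_j$ converge locally uniformly and $\sigma_j,\Delta_j$ converge weakly in $L^2_{\rm loc}$. Write the limits without an index. The limit satisfies (1), which is affine in $(\sigma,\Delta)$. It satisfies (3) and $|\sigma|\le1$ by weak lower semicontinuity of the norm, and $\sigma=S/s$ where $S\ne0$. In the attitude loop, $k$ is nondecreasing with $\dot k\ge\kappa_0$ on $\{S\ne0\}$. In the airspeed loop, $k=k_{1v}\sqrt{g/k_{2v}}$.

Since $u_j=g_j\sigma_j-\tau_j\dot u_j$ is locally uniformly bounded, it converges weakly to $g\sigma$. Variation of constants gives

$$|u_j(t)|\le g_j(t)+|u_j(0)|e^{-t/\tau_j}+\tau_j\max_{[0,t]}\rho_j=g_j(t)+o(1), \tag{14}$$

locally uniformly for $t>0$. Thus (4) yields $\rho\ge\rho_0$ and $\dot\rho\le C_0(1+2g)$.

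Because $\gamma\ge1$, we have $\dot g_j=\rho_j$ when $g_j-|u_j|<b$. Otherwise $\dot g_j\ge-\rho_j$. In both cases,

$$\dot g_j\ge\rho_j\Big(1-\frac2b\max\{g_j-|u_j|,0\}\Big).$$

By (14), the maximum equals $g_j-|u_j|+o(1)$. Integrate over an arbitrary compact interval in $(0,\infty)$, and use $\liminf\int\rho_j|u_j|\ge\int\rho|g\sigma|$. This gives

$$\rho\ge\dot g\ge\rho\Big(1-\frac2b\big(g-|g\sigma|\big)\Big)\qquad\text{a.e.} \tag{15}$$

*Step 2: reaching.* By (15), the limit satisfies (13). Step 1 of Theorem 1 used the filter only to obtain (13), so the limit has zeros of $(S,z)$ at arbitrarily large times.

Arbitrarily late zeros satisfy $g-|w|\ge3\mu$. Otherwise, (6) and (15) would give $\dot g\ge\rho_0/4$ a.e. on a half-line, while $g<\delta_1+3\mu$ at all late zeros. Fix such a zero $t_*\ge1$, with $t_*\ge K/\kappa_0$ in the attitude loop. By continuity and uniform convergence, there is $h>0$ such that, for large $j$,

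$$g_j\ge|w_j|+2\mu\qquad\text{on }[t_*,t_*+2h]. \tag{16}$$

On this interval we also have $k_j\ge K$. In the airspeed loop, this follows from (16). In the attitude loop, it follows from (P) if assertion (ii) is violated. If assertion (i) is violated, it follows because (6) gives $k_j(t)\ge\kappa_0t$ on $[0,j]$.

Since $(S_j,z_j)(t_*)\to0$, Proposition 1(ii) gives $(S_j,z_j)=0$ on $[t_*+h,t_*+2h]$ for large $j$. So assertion (i) cannot be false.

*Step 3: staying.* If assertion (ii) is violated, then for large $j$ this interval of zeros has a maximal extension $[t_*+h,t_j]$ with $t_j<\infty$. On it, the filter input is $w_j$ by (6). Hence, for large $j$,

$$|u_j-w_j|\le Ce^{-h/\tau_j}+\tau_j\delta_2\le\mu\qquad\text{on }[t_*+2h,t_j],$$

with $C$ independent of $j$. On this last interval, $g_j-|w_j|<2\mu$ implies $g_j-|u_j|<b$, and therefore $\dot g_j=\rho_j\ge\delta_2$. Thus the inequality in (16) persists up to $t_j$, and (7) holds slightly beyond $t_j$. Proposition 1(ii) extends the interval of zeros past $t_j$, a contradiction. ∎

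## 4. An explicit example

The statement of [1, Theorem 1] places no restriction on the positive parameter $k_{20}$. The following solution shows that one is needed.

In the attitude loop, choose $\omega>0$, put $\beta=\sqrt{1+\omega^2\tau^2}$, and suppose that $\gamma<\beta$. Set

$$\sigma=(\cos\omega t,\sin\omega t,0),\qquad S=e^{-t}\sigma,\qquad g=\frac{b}{1-\gamma/\beta},\qquad \Delta_a=0 .$$

Let $u$ be the periodic response of the filter to $g\sigma$. Then $|u|=g/\beta$, so $g-\gamma|u|-b=0$. The constant $g$, together with any constant $r>r_m$, therefore solves the adaptation law. Define

$$k=k(0)+\kappa_0t+\kappa_1(1-e^{-t}),\qquad z=\dot S+k\phi_1\sigma,\qquad w=\dot z+2g\phi_2\sigma .$$

Then (1) and the law for $k_1$ hold. Both $w-g\sigma$ and its derivative decay exponentially. Consequently,

$$d_u(t)=-\frac{g\sigma(t)}{\omega^2}+\int_t^\infty(t'-t)\,(w-g\sigma)(t')\,dt'$$

satisfies $\ddot d_u=w$ and is bounded together with its first three derivatives. With $M_a=0$ and $\Theta_d=\Theta(0)=0$, the attitude satisfies $\dot\Theta=S$. Hence $|\Theta|\le1$, and the pitch singularity is avoided. All disturbance assumptions of [1] hold, yet $S$ never vanishes.

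If $\gamma<1$, the construction works for every $\tau\ge0$. For $\omega=1$ and $\tau\le1$, its initial data lie in one compact set and its disturbance bounds are uniform. So $k_{20}\ge al$ is necessary in both theorems for the attitude loop.

If $\gamma\ge1$ and $\tau>0$ is fixed, the construction works for large $\omega$. So no positive time constant serves all admissible disturbances and initial data.

## 5. Conclusion

Finite-time reaching in both loops of [1] follows from the two scalar estimates (11) and (12), together with the growth of the gains off the manifold. For $\gamma\ge1$, the result is global with the exact filter. It holds on compact sets of initial data when a first-order filter is fast enough for the given disturbance bounds. Condition (P) makes the sliding motion permanent. For the attitude loop, the threshold $\gamma=1$ is sharp.
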